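\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Projection onto simplicial cones: convergence of the semi-smooth Newton method by comparing two contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferreira and N\'emeth proved that a semi-smooth Newton method for projecting onto the simplicial cone $A\R^m_+$ converges linearly from every starting point if $\|A^\top A-I\|<1/3$. A short proof of this theorem is given. The solution and the next iterate are the fixed points of two contractions which agree at the current iterate, so the rate follows from the triangle inequality. The same argument covers the case where the eigenvalues of $A^\top A$ lie in $(1/2,2)$. It is also shown that, under the original assumption, the method reaches the solution in at most $m+1$ steps.
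\end{abstract}

\section{Introduction}

Nearest points of polyhedral cones are needed in Statistics (see e.g. \cite{Dykstra}), Optimization (see e.g. \cite{BBFN}) and the theory of Ordered Vector Spaces (see e.g. \cite{NN}). For a simplicial cone $A\R^m_+$, Ferreira and N\'emeth \cite{FN} obtained the nearest point from a nonsmooth equation, which they solved by a semi-smooth Newton method in the spirit of Mangasarian \cite{Mangasarian}. Their main theorem gives global linear convergence when $\|A^\top A-I\|<1/3$. Its proof uses Moreau's decomposition, a determinant argument for the Newton matrices, a formula for the error in terms of their inverses, and Banach's perturbation lemma.

The simplest later proof known to us is that of Barrios, Bello Cruz, Ferreira and N\'emeth \cite{BBFN}. It raises $1/3$ to $1/2$, and it was extended to general cones in \cite{ABH}. It obtains the solution from the contraction principle and the projection from an optimality check. For the iteration it needs the error formula, Banach's lemma, and a further lemma bounding the linearization error of $x\mapsto x^+$.

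In this paper we keep the contraction principle and the optimality check, and we replace the other three steps by one line of triangle inequalities (Lemma~\ref{lem:two}). The point is to regard each Newton iterate, and not only the solution, as a fixed point. The whole proof of the theorem of \cite{FN} consists of Lemmas~\ref{lem:proj} and~\ref{lem:two} and the paragraph after Theorem~\ref{th:main}. It contains no inverse matrix and no distinction of cases. Section~\ref{sec:ref}, which this proof does not use, recovers the constant and the rate of \cite{BBFN} from the same lemma and bounds the number of steps.

The ingredients have a history. The maps $T$ and $S$ below are the two Picard maps of Barrios, Ferreira and N\'emeth \cite{BFN}. Lemma~\ref{lem:two} is the argument used in Dynamic Programming to bound the loss of a greedy policy (see \cite{SY,BT}), where the link between policy iteration and Newton's method is classical \cite{PB}. The constant $1/3$ also appears in Rall's study \cite{Rall} of a Newton-like method for smooth contractions. Our contribution is the use of this argument for the present problem.

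\section{Preliminaries}

We write $\langle\cdot,\cdot\rangle$ for the usual scalar product of $\R^m$, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For $x=(x^1,\dots,x^m)$, the vectors $x^+$, $x^-$, $|x|$ and $\sgn(x)$ have as $i$-th component $\max\{x^i,0\}$, $\max\{-x^i,0\}$, $|x^i|$ and the sign of $x^i$, respectively, the sign of $0$ being $0$. Thus $x=x^+-x^-$ and $\langle x^+,x^-\rangle=0$. The maps $x\mapsto x^+$ and $x\mapsto|x|$ are nonexpansive, since they are so in each component.

For $0\le b<1$, a map $T:\R^m\to\R^m$ is a \emph{$b$-contraction} if $\|T(x)-T(y)\|\le b\|x-y\|$ for all $x,y\in\R^m$. The only result that we use without proof is the following (see 8.2.2 of \cite{Ortega}).

\begin{theorem}[Contraction principle]\label{th:cp}
Every $b$-contraction of $\R^m$ has exactly one fixed point.
\end{theorem}

Throughout, $A$ is a nonsingular $m\times m$ matrix, $z\in\R^m$, $\R^m_+$ is the nonnegative orthant, and $K=A\R^m_+$ is the \emph{simplicial cone} generated by the columns of $A$. The two problems of \cite{FN} are the following.

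\begin{problem}[{\bf projection}]\label{p1}
Find the point $P_K(z)$ of $K$ nearest to $z$.
\end{problem}

\begin{problem}[{\bf nonsmooth equation}]\label{p2}
Solve
\begin{equation}\label{eq:ns}
\left(A^\top A-I\right)x^++x=A^\top z.
\end{equation}
\end{problem}

\section{From the nonsmooth equation to the projection}

The next lemma turns a solution of Problem~\ref{p2} into the solution of Problem~\ref{p1}. It is the optimality check of \cite[Proposition 4]{BBFN}, written as the expansion of a square.

\begin{lemma}\label{lem:proj}
If $u$ solves \eqref{eq:ns}, then $P_K(z)=Au^+$.
\end{lemma}
\begin{proof}
Equation \eqref{eq:ns} says that $A^\top(Au^+-z)=u^-$. As $\langle u^-,u^+\rangle=0$, for every $y\in\R^m_+$ we have
\[
\|Ay-z\|^2=\|Au^+-z\|^2+\|Ay-Au^+\|^2+2\langle u^-,y\rangle .
\]
The last term is nonnegative, so $Au^+$ is the unique point of $K$ nearest to $z$.
\end{proof}

\section{Semi-smooth Newton method}

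Given $x_0\in\R^m$, the \emph{semi-smooth Newton sequence} $\{x_k\}$ of \cite{FN} is defined by
\begin{equation}\label{eq:newton}
\left(A^\top A-I\right)D_kx_{k+1}+x_{k+1}=A^\top z,\qquad D_k:=\diag(\sgn(x_k^+)),
\end{equation}
for $k=0,1,\dots$. The diagonal entries of $D_k$ are $0$ or $1$. All that we need about this matrix is that $\|D_k\|\le1$ and $D_kx_k=x_k^+$.

The next lemma compares the fixed points of two contractions which agree at one point.

\begin{lemma}\label{lem:two}
Let $T$ and $N$ be $b$-contractions with fixed points $u$ and $v$, respectively. If $N(x)=T(x)$ for some $x\in\R^m$, then
\[
\|v-u\|\le\frac{2b}{1-b}\,\|x-u\|.
\]
\end{lemma}
\begin{proof}
Since $v-u=\big(N(v)-N(x)\big)+\big(T(x)-T(u)\big)$, we have
\[
\|v-u\|\le b\|v-x\|+b\|x-u\|\le b\|v-u\|+2b\|x-u\|,
\]
which is the claim.
\end{proof}

We can now prove the main theorem of \cite{FN}.

\begin{theorem}[Ferreira--N\'emeth]\label{th:main}
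Suppose that $\|A^\top A-I\|<b<1/3$. Then \eqref{eq:ns} has a unique solution $u$, and $P_K(z)=Au^+$. For every $x_0\in\R^m$ the sequence $\{x_k\}$ is well defined and converges linearly to $u$, with
\begin{equation}\label{eq:rate}
\|x_{k+1}-u\|\le\frac{2b}{1-b}\,\|x_k-u\|,\qquad k=0,1,\dots.
\end{equation}
\end{theorem}
\begin{proof}
Given $x_k$, the maps
\[
T(x):=A^\top z-\left(A^\top A-I\right)x^+,\qquad
T_k(x):=A^\top z-\left(A^\top A-I\right)D_kx
\]
are $b$-contractions, because $x\mapsto x^+$ and $x\mapsto D_kx$ are nonexpansive. Equations \eqref{eq:ns} and \eqref{eq:newton} are their fixed point equations, so $u$ and $x_{k+1}$ exist and are unique by Theorem~\ref{th:cp}. As $T_k(x_k)=T(x_k)$, Lemma~\ref{lem:two} gives \eqref{eq:rate}, and $2b/(1-b)<1$ since $b<1/3$. Finally, $P_K(z)=Au^+$ by Lemma~\ref{lem:proj}.
\end{proof}

\section{Refinements}\label{sec:ref}

The next theorem repeats the above proof for another fixed point form of the same two equations. It needs no assumption on the nonsingular matrix $A$. Let $\rho\ge1$ be the least number such that all eigenvalues of $A^\top A$ lie in $[1/\rho,\rho]$.

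\begin{theorem}\label{th:wide}
Equation \eqref{eq:ns} has a unique solution $u$, and $P_K(z)=Au^+$. For every $x_0\in\R^m$ the sequence $\{x_k\}$ is well defined, and
\[
\|x_{k+1}-u\|\le(\rho-1)\|x_k-u\|,\qquad k=0,1,\dots.
\]
In particular, it converges linearly to $u$ if the eigenvalues of $A^\top A$ lie in $(1/2,2)$.
\end{theorem}
\begin{proof}
Put $B=A^\top A$, $C=(B+I)^{-1}(B-I)$ and $c=2(B+I)^{-1}A^\top z$. The equality $(B-I)y+x=A^\top z$ is equivalent to $x=c-C(2y-x)$. Taking $y=x^+$ and $y=D_kx$, we see that \eqref{eq:ns} and \eqref{eq:newton} are the fixed point equations of
\[
S(x):=c-C|x|,\qquad S_k(x):=c-C(2D_k-I)x,
\]
and that these maps agree at $x_k$. The matrix $C$ is symmetric, with eigenvalues $(\lambda-1)/(\lambda+1)$, where $\lambda$ runs over those of $B$. Hence $\|C\|\le\gamma:=(\rho-1)/(\rho+1)<1$. As $\|2D_k-I\|=1$, both maps are $\gamma$-contractions. Since $2\gamma/(1-\gamma)=\rho-1$, the result follows from Theorem~\ref{th:cp} and Lemmas~\ref{lem:proj} and~\ref{lem:two}.
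\end{proof}

\begin{remark}
If $\beta:=\|A^\top A-I\|<1$, then $\rho-1\le\beta/(1-\beta)$. So Theorem~\ref{th:wide} contains both the condition $\beta<1/2$ and the rate of \cite[Theorem 4]{BBFN}. The condition $\rho<2$ means that $\|C\|<1/3$, which is a known convergence condition for absolute value equations (see \cite{GBRS,BFP}).
\end{remark}

\begin{remark}
The factor $\rho-1$ cannot be lowered. Take $m=1$, $A^2=\lambda<1$, $Az=-1$ and $x_0>0$. Then $u=-1$ and $x_1=-1/\lambda$, so $|x_1-u|/|x_0-u|$ tends to $1/\lambda-1=\rho-1$ as $x_0\to0$. In particular, the factor $\|A^\top A-I\|$ stated in Theorem 4.3 of the preprint \cite{ABH} needs an additional hypothesis, such as positive definiteness of $A^\top A-I$.
\end{remark}

The last result, obtained by comparing $S_k$ with $S$ at $u$ instead of $x_k$, bounds the number of iterations. Radons and Rump \cite{RR} proved the same bound for absolute value equations under other conditions, such as $\|C\|_\infty<1/2$. We have not found it in the literature under a condition on the Euclidean norm. The count at the end of the proof is a known fact about geometrically decreasing subset sums (cf. \cite{GGJ}).

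\begin{proposition}\label{pr:finite}
If $q:=\rho-1<1/\sqrt2$, then $x_k=u$ for all $k\ge m+1$ and every starting point. This holds in particular under the assumption of Theorem~\ref{th:main}, which gives $q<1/2$.
\end{proposition}
\begin{proof}
Let $r_k=u^+-D_ku$ and $W_k=\{i: r_k^i\ne0\}$. If $i\in W_k$, then exactly one of $u^i$ and $x_k^i$ is positive, so $r_k^i=|u^i|\le|x_k^i-u^i|$. Therefore
\begin{equation}\label{eq:w}
\|r_k\|^2=\sum_{i\in W_k}(u^i)^2\le\|x_k-u\|^2.
\end{equation}
In the notation of the previous proof, $S_k(u)-S(u)=2Cr_k$, so that $x_{k+1}-u=S_k(x_{k+1})-S_k(u)+2Cr_k$. Hence $(1-\gamma)\|x_{k+1}-u\|\le2\gamma\|r_k\|$, and together with \eqref{eq:w} this gives
\begin{equation}\label{eq:chain}
\|r_{k+1}\|\le\|x_{k+1}-u\|\le q\|r_k\|.
\end{equation}
If $r_k\neq0$, then $q^2<1/2$ yields $\sum_{j>k}\|r_j\|^2<\|r_k\|^2$. By the equality in \eqref{eq:w}, the set $W_k$ then contains an index which lies in no $W_j$ with $j>k$. Different values of $k$ give different indices, so $r_k=0$ for some $k\le m$. Now \eqref{eq:chain} shows that $x_j=u$ for all $j>k$.
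\end{proof}

\section{Conclusions}

We viewed a semi-smooth Newton step as the replacement of a contraction by an affine contraction which agrees with it at the current point. The existence and uniqueness of the solution and of the iterates then come from a single principle, and the linear rate comes from the triangle inequality. The factor $\rho-1$ is exact for one step, but this does not decide convergence when $\rho\ge2$. We leave open the exact range of $\rho$ for which the method converges from every starting point, and the exact range for which $m+1$ steps suffice.

\end{document}
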